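\documentclass{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{construction}[definition]{Construction}
\newtheorem{example}[definition]{Example}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}{\hspace*{\fill}$\blacksquare$\end{trivlist}}

\newcommand{\eps}{\varepsilon}
\newcommand{\inc}{\mbox{\bf in}}
\newcommand{\exc}{\mbox{\bf out}}
\newcommand{\und}{\mbox{\bf und}}
\newcommand{\Att}{\mathit{Att}}
\newcommand{\ER}{\exists\mathbb{R}}

\begin{document}
\title{Probabilistic Argumentation.\\ The Limits of Efficient Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the equational approach to probabilistic argumentation, an argument must be exactly as probable as the failure of all its attackers. Gabbay and Rodrigues showed that every complete labelling of a finite network is induced by independent probabilities which meet this requirement up to any prescribed error $\eps>0$. Their proof gives no efficient way of finding these probabilities.

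We make their theorem effective, and we determine to within $0.001$ the error at which it becomes computationally hard. For every fixed rational $\eps$ with $0.068\le\eps\le\frac12$, the probabilities can be found in linear time. The undecided arguments then receive values in $[\eps,1-\eps]$, and no better margin can be guaranteed. For every fixed rational $\eps$ with $0<\eps\le0.067$, finding the probabilities is PPAD-complete. If attacks may carry weights, acting as exponents, the algorithm and the hardness result meet at one explicitly defined constant. Finally, deciding whether error zero is possible is complete for the existential theory of the reals.
\end{abstract}

\section{Introduction}

Our aim is to find out how accurately a complete labelling can be represented by independent probabilities when those probabilities have to be computed. We first recall the setting of Gabbay and Rodrigues \cite{GR}.

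A {\em network} is a pair $\langle S,R\rangle$, where $S$ is a finite set of arguments and $R\subseteq S\times S$. We write $\Att(x)=\{y\mid (y,x)\in R\}$. A labelling $\lambda:S\to\{\inc,\exc,\und\}$ is {\em complete} if an argument is \inc\ exactly when all its attackers are \exc, and is \exc\ exactly when one of its attackers is \inc. Reading the arguments as propositional atoms, one asks for a probability $P$ such that
\[
P(x)=P\Big(\bigwedge_{y\in\Att(x)}\neg y\Big)\qquad\text{for all }x\in S. \tag{E}
\]
Two kinds of probability are considered in \cite{GR}.

\paragraph{Method 1 (syntactic).} The atoms are independent, with probabilities given by a function $f:S\to[0,1]$. The right-hand side of (E) is then
\[
F_x(f)=\prod_{y\in\Att(x)}(1-f(y)),
\]
and (E) becomes Gabbay's system Eq$_{\rm inv}$ \cite{G}.

\paragraph{Method 2 (semantic).} Any distribution on the classical models is allowed.

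\medskip
We say that $f$ {\em realises} $\lambda$ if it is $1$ on the \inc\ arguments, $0$ on the \exc\ arguments, and strictly between $0$ and $1$ on the \und\ arguments. It has {\em margin} $\delta$ if these last values lie in $[\delta,1-\delta]$. It is an {\em $\eps$-solution} if
\[
|f(x)-F_x(f)|\le\eps\qquad\text{for all }x\in S.
\]
Method 2 represents every complete labelling exactly \cite[Theorem 3.12]{GR}. Method 1 does not.

\begin{example}[{\cite[Remark 2.4]{GR}}]\label{ex:basic}
Let $a$ and $b$ attack each other, and let $a$ attack itself. The equations $a=(1-a)(1-b)$ and $b=1-a$ give $a^2=0$. So no exact solution realises the complete labelling $a=b=\und$.
\end{example}

The approximation theorem of Gabbay and Rodrigues \cite[Theorem 4.5]{GR} says that, nevertheless, every complete labelling is realised by an $\eps$-solution, for every $\eps>0$. Its proof starts from an exact solution of an auxiliary system of polynomial equations. This leaves three questions. How far can the undecided values be kept from $0$ and $1$? Can the approximation be found efficiently? When can the error be removed?

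Section~\ref{sec:margin} shows that margin $\eps$ is always possible and is optimal. Our main results concern the second question. In Section~\ref{sec:alg} we reach error $0.068$, with the optimal margin, in linear time on every network. In Section~\ref{sec:hard} we show that reaching error $0.067$ is PPAD-complete, that is, as hard as computing approximate Brouwer fixed points. For ordinary networks a gap of less than $0.001$ remains. Section~\ref{sec:weights} shows that for weighted attacks the threshold of our algorithm is exact. Section~\ref{sec:exact} shows that the third question is complete for $\ER$, the class of problems reducible in polynomial time to the real solvability of polynomial equations. Earlier work is discussed in Section~\ref{sec:lit}.

\section{Approximation with a margin}\label{sec:margin}

\begin{remark}\label{rem:U}
Let $\lambda$ be complete and let $U$ be its set of \und\ arguments. Put $f=1$ on the \inc\ arguments and $f=0$ on the \exc\ arguments. The equations of these arguments then hold exactly, whatever $f$ is on $U$. An argument of $U$ has no \inc\ attacker, its \exc\ attackers contribute factors $1$, and it has an attacker in $U$.

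So, when looking for a realisation, we may restrict the network to $U$. We may thus assume that every argument is undecided and has at least one attacker. Conversely, if every argument of a network has an attacker, the all-undecided labelling is complete.
\end{remark}

\begin{theorem}\label{thm:margin}
Let $0<\eps\le\frac12$. Every complete labelling is realised with margin $\eps$ by some $f$ such that $0\le f(x)-F_x(f)<\eps$ for all $x$.
\end{theorem}

\begin{proof}
Use Remark~\ref{rem:U}. On the cube $[\eps,1-\eps]^U$ we have $0<F_x\le1-\eps$. Hence
\[
G^\eps_x(f)=\max\{\eps,F_x(f)\}
\]
defines a continuous map of the cube into itself. By Brouwer's theorem it has a fixed point $f$. At each $x$, either $f(x)=F_x(f)$ or $0<F_x(f)<\eps=f(x)$.
\end{proof}

\begin{example}\label{ex:margin}
No larger margin can be guaranteed. Let $n$ self-attacking arguments all attack a further argument $x$, and label everything \und. If $f$ has margin $\delta>\eps$, then $f(x)-F_x(f)\ge\delta-(1-\delta)^n$, which exceeds $\eps$ for large $n$.

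On this network the construction of \cite{GR} returns the exact solution, in which $f(x)=2^{-n}$. It therefore gives no margin independent of the network.
\end{example}

\section{Computing the approximation (error 0.068)}\label{sec:alg}

We now replace Brouwer's theorem by an algorithm, working throughout under the assumption of Remark~\ref{rem:U}. The algorithm keeps an interval of candidate values for each argument. In each round it collapses every interval to a suitable midpoint and lets it grow back only as far as necessary. We need a measure of length for which this makes progress.

\begin{definition}
\begin{enumerate}
\item For $0<l\le h<1$, the {\em spread} of $[l,h]$ is
\[
\sigma(l,h)=\frac{\ln(1-h)}{\ln(1-l)}\ge1 .
\]
Thus $\sigma(l,h)\le t$ if and only if $(1-l)^t\le1-h$.
\item A {\em box} gives each argument $x$ an interval $[l_x,h_x]\subseteq[\eps,1-\eps]$. Its spread is the largest spread of its intervals. The least and greatest values of $F_x$ on the box are
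\[
F_x^-=\prod_{y\in\Att(x)}(1-h_y),\qquad F_x^+=\prod_{y\in\Att(x)}(1-l_y).
\]
\item The box is {\em safe} if $l_x\le F^-_x+\eps$ and $h_x\ge F_x^+-\eps$ for all $x$.
\end{enumerate}
\end{definition}

The full box $[\eps,1-\eps]^U$ is safe. The reason for using spread is that, however many attackers $x$ has,
\begin{equation}\label{eq:prod}
\text{a box of spread at most }t\text{ satisfies }F_x^-\ge(F_x^+)^t .
\end{equation}

\begin{definition}\label{def:theta}
For $t\ge1$, $\delta\ge0$ and $z\in[0,1]$, let
\[
\psi_{t,\delta}(z)=z+\big(\max\{0,\,1-\delta-z^t\}\big)^t .
\]
Let $\theta(t)$ be the least $\delta\ge0$ such that $\psi_{t,\delta}\le1+\delta$ on $[0,1]$, and put
\[
\eps^*=\sup_{\rho\ge1}\ \min_{\rho\le t\le\rho^2}\theta(t).
\]
\end{definition}

The function $\max_z\psi_{t,\delta}(z)-1-\delta$ is continuous in $(t,\delta)$ and strictly decreasing in $\delta$. It is non-negative at $\delta=0$ and negative at $\delta=1$. So $\theta(t)$ is its unique zero, and $\theta$ is continuous.

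\begin{lemma}\label{lem:spread}
Let $\delta\ge\theta(t)$, $z\in[0,1]$ and $0<l\le h<1$. If $l\ge z^t+\delta$ and $h\le z-\delta$, then $\sigma(l,h)\le t$.
\end{lemma}

\begin{proof}
We have $(1-l)^t\le(1-\delta-z^t)^t\le1+\delta-z\le1-h$.
\end{proof}

\begin{lemma}\label{lem:num}
\begin{enumerate}
\item If $1\le t\le1.42$, then $z-z^t\le0.13$ on $[0,1]$, and $\theta(t)\le0.065$.
\item If $t\ge40$, then $\theta(t)\le0.067$.
\item $\theta(2)<0.06$, $\theta(3.4)<0.068$ and $\theta(11.4)<0.068$.
\item $\eps^*<0.068$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $z>0$ we have $z^s\ln(1/z)\le1/(es)$. Integrating over $s\in[1,t]$ gives $z-z^t\le(\ln t)/e<0.13$. For $\delta=0.065$ it follows that $\psi_{t,\delta}(z)\le z+\max\{0,1-\delta-z^t\}\le1+\delta$.

(2) We have $\psi_{t,0.067}\le1+0.933^{40}<1.063$.

(3) Write $c=1-\delta$ and $\psi=\psi_{t,\delta}$. On $[0,c^{1/t}]$,
\[
\psi'(z)=1-t^2\big(z(c-z^t)\big)^{t-1}.
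\]
The function $z(c-z^t)$ increases up to $z_0=(c/(t+1))^{1/t}$ and then decreases. So $\psi$ is concave on $[0,z_0]$, convex on $[z_0,c^{1/t}]$, and equal to $z$ from there on. Consequently, for any $z_1\in[0,z_0]$,
\[
\max\psi\le\max\{1,\ \psi(z_1)+|\psi'(z_1)|\}.
\]
In each row below $z_1^t<c/(t+1)$, and the last two entries sum to less than $1+\delta$.
\[
\begin{array}{ccc|ccc}
t&\delta&z_1&z_1^t&\psi(z_1)&|\psi'(z_1)|\\\hline
2&0.06&0.3&0.09&1.0225&0.02\\
3.4&0.068&0.4077&<0.0474&<1.0670&<0.0005\\
11.4&0.068&0.6811&<0.0126&<1.0651&<0.0005
\end{array}
\]

(4) We have $1.42^2>2$, $2^2>3.4$, $3.4^2>11.4$ and $11.4^2>40$. So every interval $[\rho,\rho^2]$ contains a value of $t$ covered by (1)--(3). Hence $\eps^*\le\max\{0.067,\theta(3.4),\theta(11.4)\}$.
\end{proof}

For the rest of this section, fix a rational $\eps$ with $\max\{\eps^*,0.067\}<\eps\le\frac12$. (Lemma~\ref{lem:lower} will show that this maximum is $\eps^*$.) The next lemma supplies the target spreads of the successive rounds.

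\begin{lemma}\label{lem:seq}
There are numbers $r_0,\ldots,r_m\ge1$ with $r_0=\sigma(\eps,1-\eps)$ and $r_m\le1.42$, such that $r_{i-1}<r_i^2$ and $\theta(r_i)<\eps$ for $1\le i\le m$.
\end{lemma}

\begin{proof}
Call a number reachable if it ends a sequence satisfying all these conditions except possibly $r_m\le1.42$. Let $r$ be the infimum of the reachable numbers, and suppose $r>1$. Since $\eps>\eps^*$, we have $\theta(t)<\eps$ for some $t\in[\sqrt r,r]$. By continuity we may take $\sqrt r<t<r$. Some reachable number is less than $t^2$, so $t$ is reachable. This contradicts $t<r$. Hence $r=1$.
\end{proof}

We work on the grid of multiples of $\eta=1/N$. The integer $N\ge1000$ is chosen so that $\eps$ is a grid point and, for $1\le i\le m$:
\begin{itemize}
\item[(G1)] $\theta(r_i)\le\eps-2\eta$;
\item[(G2)] every interval $[l,h]\subseteq[\eps,1-\eps]$ with grid endpoints and spread at most $r_{i-1}$ contains a grid point $p$ with $\sigma(l,p)\le r_i$ and $\sigma(p,h)\le r_i$.
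\end{itemize}
To see that (G2) holds for large $N$, write $\ln\sigma(l,h)=\mu(h)-\mu(l)$, where $\mu(p)=\ln(-\ln(1-p))$. Some real point splits $[l,h]$ into two intervals of spread at most $\sqrt{r_{i-1}}<r_i$. As $\mu$ is uniformly continuous on $[\eps,1-\eps]$, the nearest grid point will do. The numbers $m$ and $N$ depend only on $\eps$.

\begin{construction}[Round $i$]\label{con:round}
We are given a safe box with grid endpoints and spread at most $r_{i-1}$. Call it the old box, and write its intervals as $[L_x,H_x]$. Choose $p_x\in[L_x,H_x]$ by {\rm(G2)}, and start a new box with $l_x=h_x=p_x$. Below, $F_x^\pm$ refer to the current state of the new box.

The {\em lower test} at $x$ answers yes if $l_x>F_x^-+\eps$, and no if $l_x\le F_x^-+\eps-\eta$. The {\em upper test} answers yes if $h_x<F_x^+-\eps$, and no if $h_x\ge F_x^+-\eps+\eta$. In the remaining cases either answer is allowed, so approximate values of $F_x^\pm$ suffice.

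Make the following moves one at a time, in any order, until none is available.
\begin{enumerate}
\item If $l_x>L_x$ and the lower test at $x$ says yes, decrease $l_x$ by $\eta$.
\item If $h_x<H_x$ and the upper test at $x$ says yes, increase $h_x$ by $\eta$.
\end{enumerate}
\end{construction}

\begin{lemma}\label{lem:round}
Round $i$ stops after at most $N$ moves per argument. It returns a safe box with grid endpoints and spread at most $r_i$.
\end{lemma}

\begin{proof}
The new box grows on the grid and stays inside the old one, which bounds the number of moves. As it grows, $F_x^-$ never increases and $F_x^+$ never decreases.

At the end, either the lower test at $x$ says no, or $l_x=L_x$. In the first case $l_x\le F_x^-+\eps$. The same holds in the second case, because the old box is safe and contains the new one. The upper endpoints are treated in the same way. So the final box is safe.

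We show by induction on the moves that the spread never exceeds $t=r_i$. It is $1$ at the start. Consider the interval of $x$ just after a move at $x$.

{\em Case 1: one endpoint has never moved.} Then the interval lies in $[L_x,p_x]$ or in $[p_x,H_x]$, and (G2) applies.

{\em Case 2: both endpoints have moved.} Put $\delta=\eps-2\eta$, and take $F_x^\pm$ in the box just before the present move. The latest move of $l_x$ followed a yes from the lower test, in a box contained in this one. So $l_x>F_x^-+\delta$. Likewise $h_x<F_x^+-\delta$. With $z=F_x^+$, the induction hypothesis and (\ref{eq:prod}) give $l_x>z^t+\delta$ and $h_x<z-\delta$. By (G1) and Lemma~\ref{lem:spread}, $\sigma(l_x,h_x)\le t$.
\end{proof}

\begin{theorem}\label{thm:alg}
Fix a rational $\eps$ with $\max\{\eps^*,0.067\}<\eps\le\frac12$, for example $\eps=0.068$. Given a network $\langle S,R\rangle$ and a complete labelling $\lambda$, an $\eps$-solution realising $\lambda$ with margin $\eps$ can be computed in time $O(|S|+|R|)$ on a random access machine.
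\end{theorem}

\begin{proof}
Restrict to $U$, start with the full box, and run rounds $1,\ldots,m$. We obtain a safe box of spread at most $1.42$. By (\ref{eq:prod}) and Lemma~\ref{lem:num}(1), $F_x^+-F_x^-\le0.13$.

Choose a grid point $c_x$ within $\eta$ of $(F_x^-+F_x^+)/2$. It is within $0.066<\eps$ of both $F_x^-$ and $F_x^+$. Let $f(x)$ be the point of $[l_x,h_x]$ nearest to $c_x$. By safety,
\[
F_x^+-\eps\le\min\{c_x,h_x\}\le f(x)\le\max\{c_x,l_x\}\le F_x^-+\eps .
\]
Since $f$ lies in the box, $F_x^-\le F_x(f)\le F_x^+$. So $f$ is an $\eps$-solution with margin $\eps$.

For the running time, fix $D$ with $(1-\eps)^D\le\eps$. An argument with more than $D$ attackers in $U$ has $F_x^+\le\eps$ in every box. We may give it the interval $[\eps,\eps]$ from the start, since the initial box is still safe. It then never needs testing, and its final value is $\eps$. For every other argument, the tests and the choices of $p_x$ and $c_x$ depend on boundedly many grid values and take constant time. After a move at $y$, only $y$ and the arguments it attacks need retesting. There are at most $mN$ moves at each $y$, so a work list gives the stated bound.
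\end{proof}

\section{Hardness of the approximation (error 0.067)}\label{sec:hard}

We reduce from the following problem of Deligkas, Fearnley, Hollender and Melissourgos.

\begin{definition}
An instance of {\sc Pure-Circuit} consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. One must give each node a value in $\{0,1,\bot\}$ subject to the following rules.
\begin{enumerate}
\item A {\rm NOR} gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A {\rm PURIFY} gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{enumerate}
\end{definition}

This problem is PPAD-complete \cite[Theorem 2.1]{DFHM}. To simulate it we must repair weak signals, although every argument used in the repair may itself be in error.

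\begin{definition}\label{def:step}
A {\em pair} is $(l,h)$ with $0<l<h<1$. It {\em steps} to a pair $(l',h')$ with exponent $k$ if
\[
(1-h)^k+\eps\le l'\qquad\text{and}\qquad(1-l)^k-\eps\ge h'.
\]
\end{definition}

The meaning is as follows. In an $\eps$-solution, an argument with exactly $k$ attackers has value at least $h'$ if they are all at most $l$, and value at most $l'$ if they are all at least $h$. Until Theorem~\ref{thm:hard} we take $\eps=0.067$.

\begin{table}[ht]
\centering
\begin{tabular}{r|ccc|cc}
row&$l$&$h$&$k$&$(1-h)^k+\eps$&$(1-l)^k-\eps$\\\hline
1&0.1340&0.3825&6&0.122440&0.354801\\
2&0.1161&0.3390&7&0.122133&0.354524\\\hline
3&0.1225&0.3545&7&0.113695&0.333617\\
4&0.1137&0.3336&8&0.105894&0.313755\\
5&0.1059&0.3137&8&0.116217&0.341403\\
6&0.1163&0.3414&7&0.120747&0.353856\\
7&0.1208&0.3538&7&0.114051&0.339082\\
8&0.1141&0.3390&7&0.122133&0.361246\\
9&0.1222&0.3612&7&0.110406&0.334577\\
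10&0.1105&0.3345&7&0.124814&0.373577\\\hline
11&0.1275&0.3735&6&0.127468&0.374156\\
12&0.0900&0.5000&6&0.082625&0.500869\\
13&0.1300&0.5000&4&0.129500&0.505898\\
14&0.0850&0.6339&4&0.084964&0.633946
\end{tabular}
\caption{Steps for $\eps=0.067$. The pairs are exact; the last two columns are rounded to six places.}\label{tab}
\end{table}

\begin{lemma}\label{lem:restore}
Each of the pairs in rows 1, 2 and 3 of Table~\ref{tab} leads to the pair in row 14 by finitely many steps with exponents in $\{4,6,7,8\}$. That pair steps to itself with exponent $4$.
\end{lemma}

\begin{proof}
By the table, rows 1 and 2 step to row 3, and each of rows 3--10 and 12 steps to the next row. Each of rows 11--14 steps to itself, with strict inequalities. It remains to lead row 11 to row 12 with $k=6$, and row 13 to row 14 with $k=4$. In either case call the two pairs $(l_1,h_1)$ and $(l_2,h_2)$, so that $l_2<l_1\le0.13$. Put
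\[
B(a)=(1-a)^k-\eps,\qquad T(a)=(1-B(a))^k+\eps .
\]
Since $h_j\le B(l_j)$, we have $T(l_j)\le(1-h_j)^k+\eps<l_j$ for $j=1,2$. With $q=1-a$,
\[
T'(a)=k^2\big(q(1+\eps-q^k)\big)^{k-1}.
\]
For $0.87\le q\le1$ we have $(k+1)q^k>2>1+\eps$, so $q(1+\eps-q^k)$ decreases with $q$. Thus $T$ is convex on $[0,0.13]$. Hence there is $\gamma>0$ with $T(a)\le a-\gamma$ on $[l_2,l_1]$.

Now $(l_1,h_1)$ steps to $(l_1,B(l_1))$, and for $a\in[l_2,l_1]$ we have the two steps
\[
(a,B(a))\ \to\ (T(a),B(a))\ \to\ (T(a),B(T(a))).
\]
Repeating them, we reach $(a,B(a))$ with $a\le l_2$. Then $B(a)\ge B(l_2)\ge h_2$, so the last step is also a step to $(l_2,h_2)$.
\end{proof}

\begin{construction}\label{con:gates}\rm
A {\em layer} is a set of nine arguments which have the same attackers. Given an $\eps$-solution $f$, an inequality for a layer means that inequality for each of its members. A layer {\em reads} $0$ if it is at most $0.085$, reads $1$ if it is at least $0.6339$, and reads $\bot$ otherwise.

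{\em Negation.} A layer attacked by four members of a layer $X$ reads $1$ if $X$ reads $0$, and $0$ if $X$ reads $1$, by row 14.

{\em Restorers.} Let $(l,h)$ be the pair in row 1 or row 2. Starting at a layer $X$, add one layer for each step in Lemma~\ref{lem:restore}. For a step with exponent $k$, the new layer is attacked by $k$ members of the previous layer. After adding a negation if necessary, the last layer reads $0$ whenever $X\le l$, and $1$ whenever $X\ge h$. One more negation gives the {\em inverting restorer} for that row, which reads $1$ whenever $X\le l$, and $0$ whenever $X\ge h$.

{\em NOR.} Let a new layer be attacked by three members of each of two input layers. If both inputs read $0$, it is at least $0.915^6-\eps>0.339$. If one input reads $1$, it is at most $0.3661^3+\eps<0.1161$. Follow it by the inverting restorer for row 2. From NOR and negation we also get conjunctions, which read $1$ if all inputs read $1$, and $0$ if some input reads $0$.

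{\em PURIFY.} Split the input layer $X$ into triples $X_1,X_2,X_3$, and put $\pi_j=\prod_{x\in X_j}(1-f(x))$.

Let a new layer be attacked by all of $X$. If $X$ reads $0$, it is at least $0.915^9-\eps>0.3825$. If all $\pi_j\le0.406$, it is at most $0.406^3+\eps<0.134$. The inverting restorer for row 1 gives a layer $Y$ such that
\[
Y\text{ reads }0\text{ if }X\text{ reads }0,\qquad Y\text{ reads }1\text{ if all }\pi_j\le0.406 .
\]
Next, for each $j$, let a new layer be attacked by $X_j$. If $X$ reads $1$, it is at most $0.1161$. If $\pi_j>0.406$, it is at least $0.339$. Apply the inverting restorer for row 2 to each of these three layers, and let $Z$ be the conjunction of the results. Then
\[
Z\text{ reads }1\text{ if }X\text{ reads }1,\qquad Z\text{ reads }0\text{ if some }\pi_j>0.406 .
\]
The outputs are $Y$ and $Z$. In every case $Y$ reads $1$ or $Z$ reads $0$. If $X$ reads $0$, then each $\pi_j\ge0.915^3>0.406$, so both outputs read $0$. If $X$ reads $1$, then each $\pi_j\le0.3661^3<0.406$, so both read $1$.
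\end{construction}

\begin{theorem}\label{thm:hard}
Fix a rational $\eps$ with $0<\eps\le0.067$. Given a network and a complete labelling, finding an $\eps$-solution which realises the labelling is PPAD-complete. It is PPAD-hard even to find any $\eps$-solution of a network with no self-attacks in which every argument has between one and nine attackers.
\end{theorem}

\begin{proof}
Given an instance of {\sc Pure-Circuit}, replace each gate by its network from Construction~\ref{con:gates}, which has constant size. Represent each node by the corresponding output layer of its gate, and use that layer wherever the node is an input. A gate adds no attacks on its input layers, so each argument has just the attackers prescribed above. There are between three and nine of them, and they do not include the argument itself. In particular, the all-undecided labelling is complete. Any $\eps$-solution is a $0.067$-solution, so the readings of the layers satisfy all the gates. This proves hardness.

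For membership, use the map $G^{\eps/2}$ from the proof of Theorem~\ref{thm:margin}. It is computable in polynomial time at rational points and is $|U|$-Lipschitz in the maximum norm. For such a self-map of a cube, finding a point which is moved by at most $\eps/2$ is in PPAD \cite{EY}. Since $|G_x^{\eps/2}-F_x|\le\eps/2$, such a point gives an $\eps$-solution realising the labelling.
\end{proof}

\paragraph{Summary so far.} Approximations with the optimal margin exist for every error in $(0,\frac12]$. At error $0.068$ they can be found in linear time. At error $0.067$ no polynomial-time algorithm exists, even without a margin, unless all of PPAD can be solved in polynomial time.

\section{The exact threshold for weighted attacks}\label{sec:weights}

The exponents in Section~\ref{sec:hard} had to be integers, because they counted attackers. We now remove this restriction. A {\em weighted network} gives each attack $(y,x)$ a positive rational weight $w_{yx}$, written in binary, and uses
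\[
F_x(f)=\prod_{y\in\Att(x)}(1-f(y))^{w_{yx}} .
\]
An attack of integer weight $k$ acts like $k$ independent attackers of equal probability. Ordinary networks have all weights equal to $1$.

\begin{lemma}\label{lem:lower}
$0.067<\eps^*<0.068$.
\end{lemma}

\begin{proof}
The upper bound is Lemma~\ref{lem:num}(4). For the lower bound, let $3.36\le t\le3.36^2=11.2896$, and suppose $\theta(t)\le0.067$. Let a pair $(l,h)$ of spread at most $t$ step to $(l',h')$ with exponent $k$ and error $0.067$. For $z=(1-l)^k$ we have $l'\ge z^t+0.067$ and $h'\le z-0.067$. So $\sigma(l',h')\le t$ by Lemma~\ref{lem:spread}.

But row 3 of Table~\ref{tab} has spread less than $3.36$, and it leads to row 14, which has spread greater than $11.3$. This is a contradiction. Hence the continuous function $\theta$ exceeds $0.067$ throughout $[3.36,3.36^2]$.
\end{proof}

\begin{lemma}\label{lem:wrestore}
Let $\eps>0$ and $\rho>1$, and suppose $\theta>\eps$ on $[\rho,\rho^2]$. Allow all positive real exponents in Definition~\ref{def:step}. There is a pair $(l^\circ,h^\circ)$ of spread greater than $\rho^2$ which steps to itself, and to which every pair of spread at least $\rho$ leads in a finite, positive number of steps.
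\end{lemma}

\begin{proof}
For $s\in[\rho,\rho^2]$ choose $z_s$ with $\psi_{s,\eps}(z_s)>1+\eps$. This forces $z_s^s+\eps<1$ and $z_s>\eps$, and it says that $(z_s^s+\eps,\,z_s-\eps)$ is a pair of spread greater than $s$. By continuity, the same is true of
\[
Q(s,t)=(z_s^t+\eps,\ z_s-\eps)
\]
for all $t$ close to $s$. Any pair $(l,h)$ of spread at least $t$ steps to $Q(s,t)$: take the exponent $k$ with $(1-l)^k=z_s$, so that $(1-h)^k\le z_s^t$. In particular, $(l^\circ,h^\circ)=Q(\rho^2,\rho^2)$ steps to itself.

Start with a pair of spread at least $\rho$. Let $s$ be the supremum of the spreads of this pair and of those to which it leads. If $s\le\rho^2$, we can reach $Q(s,t)$ with $t$ slightly below $s$, and its spread exceeds $s$. This is impossible. So we reach a pair of spread greater than $\rho^2$, and one more step gives $(l^\circ,h^\circ)$.
\end{proof}

\begin{theorem}\label{thm:weighted}
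Fix a rational $\eps\in(0,\frac12]$. Consider the problem of finding an $\eps$-solution which realises a given complete labelling of a weighted network.
\begin{enumerate}
\item If $\eps>\eps^*$, it can be solved in polynomial time, with margin $\eps$.
\item If $\eps<\eps^*$, it is PPAD-hard, even when each argument has at most two attackers.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Lemma~\ref{lem:lower}, $\eps>0.067$. The correctness proof in Section~\ref{sec:alg} uses only Remark~\ref{rem:U}, inequality (\ref{eq:prod}), and the fact that $F_x$ takes values in $[0,1]$ and is non-increasing in each variable. All of these hold with weights. Starting from the full box, there are at most $mN|S|$ moves. The tests and the choice of $c_x$ need $F_x^\pm$ only to a fixed additive precision, and this takes polynomial time.

(2) Choose $\eps'$ with $\max\{\eps,0.067\}<\eps'<\eps^*$, and $\rho$ with $\theta>\eps'$ on $[\rho,\rho^2]$. By Lemma~\ref{lem:num}, this interval contains neither $2$ nor a point of $[1,1.42]$. Hence $\rho>2$.

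We first build gates for error $\eps'$, using real weights. Take $(l^\circ,h^\circ)$ from Lemma~\ref{lem:wrestore}, applied with $\eps'$. A single argument reads $0$ if its value is at most $l^\circ$, reads $1$ if its value is at least $h^\circ$, and reads $\bot$ otherwise. A step with exponent $k$ is implemented by one attack of weight $k$. As before, every pair of spread at least $\rho$ has a restorer and an inverting restorer, which are now paths. Define $p$ by $1-p=(1-l^\circ)^\rho$. Both $(l^\circ,p)$ and $(p,h^\circ)$ have spread at least $\rho$.

For PURIFY, attach the restorers for these two pairs to the input. Both copy a reading of $0$ or $1$. The first reads $1$ if the input is at least $p$, and the second reads $0$ if the input is at most $p$.

For NOR with inputs $u$ and $v$, take the inverting restorer for $(p,h^\circ)$. Replace its first attack by two attacks of the same weight, one from $u$ and one from $v$. Together they act as a single attacker of value $1-(1-f(u))(1-f(v))$. If both inputs read $0$, this value is at most $1-(1-l^\circ)^2\le p$. If one reads $1$, it is at least $h^\circ$.

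The gates use a fixed finite set of weights, and each argument has one or two attackers. Since $y^w$ is jointly continuous on $[0,1]\times(0,\infty)$, we can replace the weights by positive rationals while changing each $F_x$ by less than $\eps'-\eps$, uniformly in $f$. An $\eps$-solution for the rational weights is then an $\eps'$-solution for the real ones. The reduction is completed as in Theorem~\ref{thm:hard}.
\end{proof}

\section{Removing the error}\label{sec:exact}

We return to ordinary networks. Every preferred labelling is realised by an exact solution (see \cite{G} and \cite[Theorem 2.3]{GR}), whereas the labelling of Example~\ref{ex:basic} is not. We show that recognising the exactly realisable labellings is as hard as solving arbitrary polynomial systems. In this section we consider only exact solutions with all values in $(0,1)$, and we use one letter for an argument and its value.

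\begin{lemma}\label{lem:eq}
Given arguments with values $p,q\in(0,1)$, add four arguments $a,b,c,d$ with
\[
\Att(a)=\{b,c\},\quad\Att(b)=\{a,d\},\quad\Att(c)=\{a,p\},\quad\Att(d)=\{b,q\}.
\]
Their equations have a solution in $(0,1)^4$ if and only if $p=q$.
\end{lemma}

\begin{proof}
The equation for $c$ says that $1-c=a+p(1-a)$. Substituting this in $a=(1-b)(1-c)$ gives
\[
ab=p(1-a)(1-b).
\]
Symmetrically, the equations for $d$ and $b$ give $ab=q(1-a)(1-b)$. So $p=q$ is necessary. If $p=q$, take $a=p/(1+p)$, $b=\frac12$, $c=(1-a)(1-p)$ and $d=(1-p)/2$.
\end{proof}

\begin{construction}\label{con:arith}\rm
The following operations add boundedly many arguments, each with one or two attackers. They add no self-attacks and no attacks on earlier arguments.
\begin{enumerate}
\item {\em Variable.} In a pair of arguments attacking each other, the first can take any value in $(0,1)$.
\item {\em Complement.} An argument attacked only by $p$ has value $1-p$.
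\item {\em Product.} An argument attacked by fresh complements of $p$ and of $q$ has value $pq$.
\item {\em Equality.} Lemma~\ref{lem:eq} imposes $p=q$.
\item {\em One half.} Require a new variable to equal its complement.
\item {\em Sum.} Take a new variable $w$ and require $w(1-p)=q$. This is possible exactly when $p+q<1$, and then $1-(1-p)(1-w)=p+q$.
\end{enumerate}
\end{construction}

\begin{theorem}\label{thm:exact}
Deciding whether a given complete labelling is realised by an exact solution is $\ER$-complete. This holds even for the all-undecided labelling of networks with no self-attacks and at most two attackers per argument.
\end{theorem}

\begin{proof}
The question is an existential sentence over the reals of polynomial length, which gives membership.

For hardness we use the following $\ER$-complete problem \cite{AAM}: decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[\frac12,2]$. A real $x$ lies in $[\frac12,2]$ if and only if $(2x-1)(2-x)=s^2$ for some $s\in(-2,2)$. Add such an equation for each variable, and substitute $x=4u$ and $s=4v-2$. We get an equivalent system whose variables range over $(0,1)$. Each equation has integer coefficients and bounded size.

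In each equation, move the negative terms to the other side and add $1$ to both sides. Write integer multiples as repeated terms, and divide by a power of $2$ larger than the total number of terms. Each side is now a non-empty sum of products of variables and $\frac12$. All partial products and partial sums lie in $(0,1)$, for all values of the variables.

Build both sides of every equation by Construction~\ref{con:arith}, and require them to be equal. The resulting network has linear size. Every argument has an attacker, so the all-undecided labelling is complete. It is realised by an exact solution if and only if the system is solvable.
\end{proof}

\section{Comparison with the literature}\label{sec:lit}

The closest work is \cite{GR}. Equation (E), the two methods, the measure of error and the restriction to the undecided part all come from there. Its approximation is obtained by letting a very weak new argument attack the undecided ones, and then solving the resulting equations exactly. Theorem~\ref{thm:margin} is an elementary strengthening of that existence statement. The main additions here are Theorems~\ref{thm:alg}, \ref{thm:hard}, \ref{thm:weighted} and~\ref{thm:exact}. We know of no earlier complexity bounds for these problems.

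Gabbay and Rodrigues \cite{GR2} also give an iteration which converges to a solution of argumentation equations, but those equations use the maximum of the attackers in place of the product. Tang, Wu and Zhou \cite{TWZ} derive Eq$_{\rm inv}$ from an encoding into fuzzy logic with the product t-norm. Thimm \cite{T} allows dependent probabilities and constrains them by inequalities. Brouat \cite{B} obtains independent probabilities as Nash equilibria of a game. The product $F_x$ occurs there too, but an argument of intermediate probability must satisfy $F_x=\frac12$, which is a different condition from (E).

Products of attackers are also used in gradual semantics. Mossakowski and Neuhaus \cite{MN} and Potyka \cite{P} prove convergence for acyclic graphs and under contraction assumptions; see \cite{AGLPT} for more recent sufficient conditions. Our map $F$ is not a contraction of the unit cube in the maximum norm once there is a single attack. Theorem~\ref{thm:alg} needs no assumption on the graph. The price is a fixed error, and Theorem~\ref{thm:hard} explains that price.

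Several of our tools are borrowed. {\sc Pure-Circuit}, and its use to obtain explicit and sometimes tight constants, are due to \cite{DFHM}. Recent results of this kind, for different equations, concern generalised circuits \cite{KM} and financial networks \cite{C}. Carrying a bit on a bundle of wires and restoring it after each gate goes back to von Neumann \cite{vN}, whose errors are random while ours are adversarial. Propagating lower and upper bounds through an order-reversing map is standard, as is the simulation of arithmetic in $\ER$-hardness proofs. What we add is the halving of spread in Construction~\ref{con:round}, the gates which match it, and the equality network of Lemma~\ref{lem:eq}.

\section{Conclusions}

Independent probabilities approximate every complete labelling of a finite network, but the cost of finding them depends sharply on the error. Above the constant $\eps^*$ of Definition~\ref{def:theta}, which lies strictly between $0.067$ and $0.068$, linear time suffices. At positive errors up to $0.067$ the task is PPAD-complete. At error zero a realisation may fail to exist, and deciding this is $\ER$-complete.

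For weighted attacks, hardness holds at every positive error below $\eps^*$. For ordinary networks we have not settled the errors $0.067<\eps\le\eps^*$. Doing so seems to require an understanding of how much is lost when the exponents in Lemma~\ref{lem:wrestore} must be integers.

\end{document}
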